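\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Guarding a Compact Target from Cooperative Attackers with a Free Capture Order: A Sharp Speed Threshold and a Standoff Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study a target guarding game in which one defender must capture $m \ge 2$ slower, cooperative attackers and may revise the order of capture at any time. The agents have simple motion in $\bR^n$, $n \ge 2$, capture is pointwise, and the defender observes positions and velocities. The target is compact and the defender starts in its interior. We prove that the defender wins against all sufficiently distant initial positions of the attackers if and only if $(1+3\nu_1)(1+3\nu_2)<4$, where $\nu_1$ and $\nu_2$ are the two largest speed ratios. This threshold does not depend on $m$, and it is attained by one strategy that does not know the speed ratios. We then determine how distant the attackers must be. For a ball of radius $r$ and a common speed ratio $\nu \le \bar\nu < 1/3$, the required distance $R^\star$ satisfies
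$1+\log(R^\star/r) \asymp 1+\nu m^{1-1/n}+\nu^{(2n-1)/(n-1)}m$,
with constants depending only on $n$ and $\bar\nu$. The last term is forced by a sacrificial maneuver in which part of the team pins the defender near the target while the rest advance.
\end{abstract}

\section{Introduction}

In a target guarding game, attackers try to enter a protected area and defenders try to intercept them first \cite{isaacs}. When a single defender is outnumbered, it has to capture its opponents one after another, and each pursuit gives the others time to advance. Two design questions then arise. How much faster than the attackers must the defender be, and at what range must the engagement begin?

Successive capture of two evaders was analyzed by Breakwell and Hagedorn \cite{breakwell}, and the defense of a half-plane against two cooperative attackers in \cite{garcia,yan,deng}. Larger teams of noncooperative attackers, and the choice of a capture order, are treated in \cite{fu,zepp}. Intruders that arrive over time are considered in \cite{smith,pourghorban}, and tours through targets with known motion in \cite{helvig,hammar}. For two attackers with private speeds, it is shown in \cite{shishika,wu} that moving slowly can deceive the defender from certain initial states.

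The starting point of this paper is the work of Lee, Das, Shishika, and Bakolas \cite{lee}, who consider arbitrarily many cooperative attackers with heterogeneous speeds and weights. For a \emph{prescribed} capture order, they construct policies from a nonconvex program, and they observe in simulations that some attackers sacrifice themselves for others. They leave open the case in which the defender does not know the speeds and weights. More recently, Agasti et al.\ \cite{agasti} dispense with a prescribed order for a point target and a defender as fast as the attackers. Their guarantee of capturing every attacker assumes a positive capture radius and attackers that follow their one-on-one strategies. To our knowledge, neither design question has been answered for a cooperative team of arbitrary size when the order is free.

In contrast to these works, we allow both arbitrary cooperation and an adaptive capture order. This changes the outcome of the game. A large enough team of attackers with any common positive speed defeats every prescribed order from every range (Remark~\ref{rem:order}). With a free order, a defender that is more than three times faster than the attackers stops a team of any size, provided that the team starts far enough away.

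Our contributions, all for simple motion and point capture, are the following: (i) a necessary and sufficient condition on the speed ratios for defending a compact target with nonempty interior against all sufficiently distant attackers (Theorem~\ref{theo:threshold}); (ii) one strategy that succeeds under this condition without knowing the speeds or weights, and which under the same condition yields the exact capturable set of a point target (Corollary~\ref{cor:point}); and (iii) upper and lower bounds on the required range for speed ratios at most $\bar\nu<1/3$, whose exponents agree up to constant factors when the speeds are equal (Theorem~\ref{theo:standoff}).

The paper is organized as follows. Section~\ref{sec:form} formulates the game, and Section~\ref{sec:one} collects two facts about a single attacker. Section~\ref{sec:main} contains the main results and their proofs. Section~\ref{sec:num} evaluates some of them for specific parameters, and Section~\ref{sec:concl} concludes.

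\section{Problem Formulation} \label{sec:form}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\cB(\rho)$ for the closed ball of radius $\rho$ about the origin, and $[m]$ for $\{1,\dots,m\}$. Logarithms are natural. Throughout, $n \ge 2$ and $\alpha = 1-1/n \in [1/2,1)$.

\subsection{Problem Statement}

A defender $D$ and attackers $A_1,\dots,A_m$, with $m \ge 2$, move in $\bR^n$ with the kinematics used in \cite{lee}:
\begin{align}
 \dot x_{A_i} = \nu_i u_i, \qquad \dot x_D = v, \qquad \|u_i\| \le 1, \quad \|v\| \le 1 .
\end{align}
The controls are measurable. The attackers are indexed by speed, so that $1>\nu_1 \ge \dots \ge \nu_m>0$. The target $\cT$ is a compact set, not necessarily convex, with
\begin{align}
 \cB(r_0) \subset \cT \subset \cB(r), \qquad 0 \le r_0 \le r .
\end{align}

The capture time of $A_i$ is $t_i = \inf\{t \ge 0 : x_{A_i}(t)=x_D(t)\}$, and $A_i$ is \emph{active} at times $t<t_i$. No order is imposed on the $t_i$. A \emph{breach} occurs if $x_{A_i}(t) \in \cT$ for some $i$ and some $t \le t_i$. The defender \emph{wins} if every $t_i$ is finite and no breach occurs.

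A strategy of $D$ is a nonanticipative map from the trajectories of the attackers to a trajectory of $D$ \cite{elliott}: inputs that agree on $[0,t]$ give outputs that agree on $[0,t]$. Thus $D$ may use the history of the play and the current velocities. Our impossibility results hold against all such strategies, and hence against all well-posed feedback laws.

Trajectories are defined for all $t \ge 0$, although the motion of $A_i$ after $t_i$ does not matter. The defender strategies constructed below ignore accidental captures. An attacker that $D$ meets while not chasing it is counted as active (and may be imagined at rest) until it is chased down. This only makes the task of $D$ harder.

The \emph{capturable set} $\cX$ consists of the initial states from which some strategy of $D$ wins against all trajectories of the attackers. The \emph{standoff distance} is
\begin{align}
 R^\star = \inf\big\{R>0 : \text{every state with } x_D=0 \text{ and } \min\nolimits_i\|x_{A_i}\| \ge R \text{ is in } \cX\big\},
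\end{align}
with $\inf\emptyset=\infty$. It satisfies $R^\star \ge r_0$ and is nondecreasing in each $\nu_i$.

\begin{problem} \label{prob:main}
For $r_0>0$, find all speed ratios for which $R^\star$ is finite, and determine how $R^\star$ grows with the number and the speed of the attackers.
\end{problem}

\section{Preliminary: Single-Attacker Game} \label{sec:one}

The facts in this section are classical, and we prove them in the form needed later. Define the \emph{margin} of $D$ over $A_i$ by
\begin{align}
 M_i = \|x_{A_i}\| - \nu_i\|x_D\| .
\end{align}
No margin decreases while $D$ runs straight to the origin at full speed.

\begin{lemma} \label{lem:dash}
If $M_i(t) \le (1-\nu_i)r_0$ at some time $t \le t_i$, then $A_i$ can force a breach. Consequently, along every play of a winning strategy, $M_i(t)>(1-\nu_i)r_0$ for all $i$ and all $t \le t_i$.
\end{lemma}

\begin{proof}
We may assume $\|x_{A_i}(t)\|>r_0$. Running straight toward the origin, $A_i$ reaches $\cB(r_0)$ after time $\tau=(\|x_{A_i}(t)\|-r_0)/\nu_i \le \|x_D(t)\|-r_0$. It is not captured earlier, because for $0 \le s<\tau$,
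\[
 \|x_D(t+s)\| \ge r_0+\tau-s > r_0+\nu_i(\tau-s)=\|x_{A_i}(t+s)\| .
\]
The second claim follows because changing a trajectory after time $t$ does not change the play up to time $t$.
\end{proof}

To \emph{chase} $A_i$ will mean to use parallel pursuit \cite{petrosjan}. Let $d>0$ and $e$ be the length and the direction of $x_{A_i}-x_D$ when the chase begins. Let $w=\dot x_{A_i}$, and let $w_\perp$ be its component orthogonal to $e$. Until it meets $A_i$, the defender applies
\begin{align}
 v = w_\perp + \sqrt{1-\|w_\perp\|^2}\; e .
\end{align}
This law does not involve $\nu_i$.

\begin{lemma} \label{lem:chase}
During a chase, $\|x_{A_i}-x_D\|$ decreases at a rate of at least $1-\|w\|$. If $D$ begins the chase at the origin, then throughout the chase
\[
 \|x_{A_i}\| \ge \frac{d}{1+\nu_i}, \qquad M_i \ge \frac{1-\nu_i}{1+\nu_i}\,d .
\]
\end{lemma}

\begin{proof}
We have $|e^\top w| \le (\nu_i^2-\|w_\perp\|^2)^{1/2} \le \nu_i\, e^\top v$. Hence $v-w$ is a positive multiple of $e$, and its norm is at least $1-\|w\|$. This proves the first claim. The same inequality shows that $e^\top(x_{A_i}+\nu_i x_D)$ is nondecreasing. If $D$ starts at the origin, this quantity is therefore at least $d$. Moreover, $0 \le e^\top x_D \le e^\top x_{A_i}$, and the two positions have the same component orthogonal to $e$. Thus $(1+\nu_i)\|x_{A_i}\| \ge d$ and $\|x_D\| \le \|x_{A_i}\|$, which give both bounds.
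\end{proof}

\section{Main Results} \label{sec:main}

We answer the first part of Problem~\ref{prob:main} in Sections~\ref{sec:strategy} and~\ref{sec:threshold}, and turn to the second part in Sections~\ref{sec:maneuvers} and~\ref{sec:standoff}.

\subsection{Construction of a Defender Strategy} \label{sec:strategy}

The decisive condition is
\begin{align}
 (1+3\nu_1)(1+3\nu_2)<4 . \tag{C} \label{eq:C}
\end{align}
To see where it comes from, suppose first that $D$ knows the speed ratios and returns to the origin after each capture, as in the resupply model of \cite{helvig}. Let $\rho_k=\|x_{A_k}\|$ when $D$ leaves the origin, and let $D$ chase the active attacker $A_i$ that minimizes $\rho_i/\sqrt{\nu_i(1-\nu_i)}$. The round trip takes time at most $2\rho_i/(1-\nu_i)$. Meanwhile any other active attacker $A_j$ travels at most
\[
 \frac{2\nu_j\rho_i}{1-\nu_i} \le \chi\rho_j, \qquad \text{where } \chi = 2\sqrt{\frac{\nu_1\nu_2}{(1-\nu_1)(1-\nu_2)}} .
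\]
The inequality $\chi<1$ is equivalent to \eqref{eq:C}. Under \eqref{eq:C}, Lemma~\ref{lem:chase} therefore gives
\begin{align} \label{eq:informed}
 R^\star \le r(1+\nu_1)(1-\chi)^{-(m-1)} .
\end{align}

If the speed ratios are unknown, this rule is not available. An attacker that has looked slow may be almost as fast as $D$, so $D$ must be ready to abandon a chase. We arrange that the attackers can make it do so only by revealing more of their speed.

For $s \in [0,1]$, let
\[
 f(s)=\frac{1-s}{1+3s}, \qquad \omega(s)=\sqrt{1+3s} .
\]
The function $f$ is decreasing, and $\omega(s)\,\omega(f(s))=2$. Condition \eqref{eq:C} is equivalent to $\nu_2<f(\nu_1)$, and also to $\nu_1<f(\nu_2)$.

Let $\sigma_k(t)$ be the Lipschitz constant of $x_{A_k}$ on $[0,t]$, with $\sigma_k(0)=0$. This is the largest speed that $A_k$ has shown, an estimate also used in \cite{chauffeur}. Define
\[
 z_j(t)=f\Big(\max_{k \ne j}\sigma_k(t)\Big),
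\]
where the maximum includes captured attackers. Under \eqref{eq:C}, $z_j(t)$ is an upper bound on $\nu_j$ that $D$ can compute.

The strategy $\gamma_D^\star$ first takes $D$ straight to the origin at full speed. It then repeats the following \emph{round} while an active attacker remains. Here $t_0$ is the time at which the round starts, and $\rho_k=\|x_{A_k}(t_0)\|$.
\begin{enumerate}
 \item Select an active $A_i$ that minimizes $\rho_i/\omega(\sigma_i(t_0))$, breaking ties by index.
 \item Chase $A_i$ until it is captured, or until some active $A_j$ with $j \ne i$ satisfies
 \begin{align} \label{eq:abort}
  \|x_{A_j}(t)\| \le z_j(t)\,(t-t_0) .
 \end{align}
 \item Return straight to the origin at full speed.
\end{enumerate}
A chase that ends without the capture of $A_i$ is \emph{aborted}. Each $z_j$ is nonincreasing and left-continuous, so the times satisfying \eqref{eq:abort} form a closed set, and the end of a chase is well defined.

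\subsection{Proof of the Speed Threshold} \label{sec:threshold}

\begin{theorem} \label{theo:threshold}
Let $m \ge 2$.
\begin{enumerate}
 \item Suppose that \eqref{eq:C} holds. There is a constant $C$, depending only on $\nu_1$ and $\nu_2$, with the following property. From every initial state with $M=\min_i M_i>0$, the strategy $\gamma_D^\star$ captures all attackers in finite time, and $\|x_{A_i}(t)\| \ge e^{-Cm}M$ for all $i$ and all $t \le t_i$.
 \item Suppose that \eqref{eq:C} fails and $r_0>0$. Then there are states with $x_D=0$ and arbitrarily distant attackers from which no strategy of $D$ wins, even if $D$ knows the speed ratios. If $(1+3\nu_1)(1+3\nu_2)>4$, the attackers can force a breach from these states.
\end{enumerate}
In particular, if $r_0>0$, then $R^\star<\infty$ if and only if \eqref{eq:C} holds.
\end{theorem}

\begin{proof}
\emph{Part 1.} Let $\eta=\min\{f(\nu_1)-\nu_2,\ f(\nu_2)-\nu_1\}$. Then $0<\eta \le 1-\nu_1$, and
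\begin{align} \label{eq:gap}
 z_j(t) \ge \nu_j+\eta \qquad \text{for all } j \text{ and } t .
\end{align}
Write $\bar\sigma(t)=\max_k\sigma_k(t)$. No margin falls below $M$ before the first round starts.

\emph{Step 1: the distance lost in one round.} Consider a chase of $A_i$, and let $\tau=t-t_0$, so that $\|x_D\| \le \tau$. Let $A_j$ be another active attacker. By \eqref{eq:abort}, \eqref{eq:gap}, and continuity, $\|x_{A_j}\| \ge (\nu_j+\eta)\tau$ up to and including the end of the chase. Hence
\[
 M_j \ge \max\{\eta\tau,\ \rho_j-2\tau\} \ge \eta\rho_j/3 .
\]
Lemma~\ref{lem:chase} gives $M_i \ge \eta\rho_i/3$ as well. Margins do not decrease during the return. Thus each attacker $A_k$ that is active at $t_0$ satisfies $\|x_{A_k}\| \ge \eta\rho_k/3$ until the round ends or it is captured.

A better bound holds if the attackers have been slow. Let $s$ be the value of $\bar\sigma$ at the end of the round. Since $1 \le \omega \le 2$, we have $\rho_i \le 2\rho_k$, and the round lasts at most $2\rho_i/(1-\nu_1) \le 4\rho_k/\eta$. Therefore
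\begin{align} \label{eq:loss}
 \frac{\|x_{A_k}\|}{\rho_k} \ge \max\Big\{\frac{\eta}{3},\ 1-\frac{4s}{\eta}\Big\} \ge e^{-C_0 s}, \qquad C_0=\frac{8}{\eta}\log\frac{3}{\eta} .
\end{align}
For the last inequality, use the second entry of the maximum if $s \le \eta/8$, and the first entry otherwise.

\emph{Step 2: an aborted chase reveals speed.} Suppose that $A_j$ causes the chase to be aborted at time $t=t_0+\tau$. Put
\[
 y=\sigma_j(t), \qquad s'=\max_{k \ne j}\sigma_k(t), \qquad z=f(s') .
\]
Since $A_i$ has not been captured, Lemma~\ref{lem:chase} gives $(1-s')\tau<\rho_i$. By \eqref{eq:abort}, $\rho_j \le (y+z)\tau$. The selection rule and the inequality $\sigma_i(t_0) \le s'$ now yield
\[
 \omega(\sigma_j(t_0)) \le \omega(s')\frac{\rho_j}{\rho_i} < \frac{\omega(s')(y+z)}{1-s'} = \frac{\omega(z)(y+z)}{2z} .
\]
The equality uses $1-s'=z\,\omega(s')^2$ and $\omega(s')\omega(z)=2$. Squaring and dividing by $1+3y$, we obtain
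\begin{align}
 \frac{1+3\sigma_j(t_0)}{1+3\sigma_j(t)} &< \frac{(1+3z)(y+z)^2}{4z^2(1+3y)}
 = 1-\frac{(z-y)\big(3z(1-z)+y(1+3z)\big)}{4z^2(1+3y)} \nonumber\\
 &\le 1-\frac{3\eta}{16}(1-z+y) \le 1-\frac{3\eta}{16}\,\bar\sigma(t) . \label{eq:reveal}
\end{align}
Here we used $z-y \ge \eta$, $4z^2(1+3y) \le 16z$, and $1-z=4s'/(1+3s') \ge s'$.

The strict inequality in \eqref{eq:reveal} rules out $\bar\sigma(t)=0$. The function $\sum_k\log(1+3\sigma_k)$ is nondecreasing and takes values in $[0,m\log 4]$. By \eqref{eq:reveal}, it grows by at least $3\eta\bar\sigma(t)/16$ during the aborted chase. Since $\bar\sigma$ is nondecreasing, only finitely many chases are aborted, and the values of $\bar\sigma$ at their ends sum to at most $8m/\eta$.

\emph{Step 3: summation.} At most $m$ chases end in a capture, so there are finitely many rounds and all attackers are captured in finite time. The values of $\bar\sigma$ at the ends of all chases sum to at most $8m/\eta+m$. The number $s$ in \eqref{eq:loss} is at most the value of $\bar\sigma$ at the end of the next chase, and is at most $1$ for the last round. These numbers therefore sum to at most $10m/\eta$. Multiplying the bounds \eqref{eq:loss} proves Part 1 with $C=10C_0/\eta$.

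\emph{Part 2.} Scale $(\nu_1,\nu_2)$ by a factor in $(0,1]$ to obtain $(\mu_1,\mu_2)$ with $(1+3\mu_1)(1+3\mu_2)=4$. Equivalently, $4\mu_1\mu_2=(1-\mu_1)(1-\mu_2)$. Hence there are vectors $a_1,a_2$ of arbitrarily large norm such that
\begin{align} \label{eq:mirror}
 a_j=-\frac{2\mu_j}{1-\mu_i}\,a_i \qquad \text{for both } (i,j)=(1,2) \text{ and } (i,j)=(2,1).
\end{align}
Set $\delta=(1-\nu_1)^2r_0/3$, $\epsilon=\min_{i=1,2}(\nu_i-\mu_i)/\|a_i\|$, and $\beta(t)=\max\{0,1-\epsilon t\}$. Let all other attackers rest far away, and let
\[
 x_{A_i}(t)=\beta(t)a_i+\mu_i\,x_D(t-\delta), \qquad i=1,2,
\]
where $x_D=0$ at negative times. These trajectories respect the speed limits. Because of the delay $\delta$, they determine a unique play against any strategy of $D$. We may write $x_{A_i}(t)=\beta(t)a_i+\mu_ix_D(t)+\xi_i(t)$ with $\|\xi_i\| \le \delta$.

Suppose that one of the two is captured, let $A_i$ be the first, and let $A_j$ be the other. At time $t_i$ we have $\beta a_i=(1-\mu_i)x_D-\xi_i$. By \eqref{eq:mirror},
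\[
 x_{A_j}=-\mu_jx_D+\xi_j+\frac{2\mu_j}{1-\mu_i}\,\xi_i .
\]
Thus $M_j \le 3\delta/(1-\nu_1) \le (1-\nu_j)r_0$, and $A_j$ forces a breach by Lemma~\ref{lem:dash}. So $D$ cannot win. Finally, if $(1+3\nu_1)(1+3\nu_2)>4$, then $\epsilon>0$. If neither attacker has been captured by time $1/\epsilon$, then $M_1 \le \delta$ at that time, and $A_1$ forces a breach.
\end{proof}

\begin{corollary} \label{cor:point}
If $\cT=\{0\}$ and \eqref{eq:C} holds, then $\cX$ is the set of states with $\|x_{A_i}\|>\nu_i\|x_D\|$ for all $i \in [m]$, and $\gamma_D^\star$ wins from every state in $\cX$.
\end{corollary}

\begin{proof}
Combine Part 1 of Theorem~\ref{theo:threshold} with Lemma~\ref{lem:dash} for $r_0=0$.
\end{proof}

\begin{remark}
In the setting of Corollary~\ref{cor:point}, the defender can stop the whole team exactly when it can stop each attacker separately. Neither cooperation nor concealment of speed changes the capturable set. For the weighted payoff $\sum_i\theta_i(\|x_{A_i}(t_i)\|^2-r^2)$ of \cite{lee}, Part 1 of Theorem~\ref{theo:threshold} guarantees at least $e^{-2Cm}M^2-r^2$, simultaneously for all weights $\theta_i \ge 0$ that sum to one.
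\end{remark}

\begin{remark} \label{rem:order}
The freedom to adapt the order is essential. Let all speed ratios equal $\nu$. Suppose, as in \cite{lee}, that the order is known to the attackers and that only the next attacker in it can be captured. Number the attackers in this order, and let $e_1,e_2$ be orthonormal. Start $D$ at the origin and all attackers at $Re_1$. Let $A_m$ run to the origin, and give $A_i$ the velocity $(-1)^i\nu e_2$ for $i<m$. Then $t_1 \ge R$, and $t_i-t_{i-1} \ge 2\nu t_{i-1}/(1+\nu)$ for $1<i<m$. Since $A_m$ arrives at time $R/\nu$, a breach occurs for every $R$ as soon as
\begin{align} \label{eq:fixed}
 \Big(\frac{1+3\nu}{1+\nu}\Big)^{m-2} \ge \frac{1}{\nu} .
\end{align}
\end{remark}

\subsection{Maneuvers for Large Teams} \label{sec:maneuvers}

For a small common speed ratio $\nu$, the exponent in \eqref{eq:informed} is of order $\nu m$, which turns out to be far from optimal. We now develop better maneuvers for both sides. In this subsection, all speed ratios equal $\nu$.

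The first lemma adapts the strip construction of Few \cite{few} to points that evade. The tour is planned in short pieces, so that the attackers cannot disturb any one piece by much.

\begin{lemma} \label{lem:sweep}
Suppose that $D$ and $k$ given attackers lie in a cube of side $\ell$, and that $72\sqrt n\,\nu k^\alpha \le 1$. Then $D$ can capture these attackers within time $72\sqrt n\,\ell k^\alpha$.
\end{lemma}

\begin{proof}
Up to time $\ell/\nu$, these attackers stay in the concentric cube $Q$ of side $3\ell$. The defender proceeds in passes. Suppose that a pass begins no later than $\ell/\nu$, with $D$ in $Q$ and $k'$ attackers left. Put $w=\lfloor (k')^{1/n}\rfloor$, and cut $Q$ into $w^{n-1}$ parallel tubes whose cross sections are cubes of side $3\ell/w$. Some tube contains at least $w$ of the attackers. The defender chases $w$ of them, in their order along the tube at the start of the pass.

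At the start of the pass, let $d_1$ be the distance from $D$ to the first of them, and let $d_j$ be the distance from the $(j-1)$-th to the $j$-th. Then
\[
 \sum\nolimits_j d_j \le 3\sqrt n\,\ell+3\ell+3\sqrt n\,\ell \le 9\sqrt n\,\ell .
\]
Let $\tau_j$ be the time from the start of the pass to its $j$-th capture, with $\tau_0=0$. By Lemma~\ref{lem:chase},
\[
 \tau_j \le \tau_{j-1}+\frac{d_j+2\nu\tau_{j-1}}{1-\nu} \le \frac{1+\nu}{1-\nu}\,(\tau_{j-1}+d_j) .
\]
Since $\nu w \le \nu k^\alpha \le 1/72$, we have $((1+\nu)/(1-\nu))^w \le 2$. The pass therefore lasts at most $18\sqrt n\,\ell$.

By concavity, $(k')^\alpha-(k'-w)^\alpha \ge \alpha (k')^{-1/n}w \ge 1/4$. Hence there are at most $4k^\alpha$ passes. By induction, each of them ends by time $72\sqrt n\,\ell k^\alpha \le \ell/\nu$, with $D$ in $Q$.
\end{proof}

Put $B=1200\sqrt n$. For $\nu \le 1/(12B)$, define
\begin{align} \label{eq:K}
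 K=\big\lfloor (12B\nu)^{-1/\alpha}\big\rfloor, \qquad q(u)=\min\{K,u^{1/n}\} .
\end{align}
Then $K \ge 1$ and
\begin{align} \label{eq:Kbounds}
 \frac{1}{24B\nu} \le K^\alpha \le \frac{1}{12B\nu} .
\end{align}
The function $q$ is nondecreasing, and $q(u)/u$ is nonincreasing.

\begin{lemma} \label{lem:raid}
Let $\nu \le 1/(12B)$. Suppose that $D$ is at the origin and that $k \ge 1$ given active attackers lie in $\cB(\rho)$.
\begin{enumerate}
 \item If $k \le K$, then $D$ can capture all of them and return to the origin within time $B\rho K^\alpha$.
 \item For any $k$, $D$ can capture $\lfloor q(k)\rfloor$ of them and return to the origin within time $B\rho$. We call this a \emph{raid}.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:Kbounds}, Lemma~\ref{lem:sweep} applies to any set of at most $K$ attackers. The return never takes longer than the trip that precedes it. The first claim follows by taking $\ell=2\rho$.

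For the second claim, put $j=\lfloor q(k)\rfloor$ and $w=\lfloor j^\alpha\rfloor$. Cut $[-\rho,\rho]^n$ into $w^n$ equal cubes. One of them contains at least $k/w^n \ge j^n/j^{n-1}=j$ of the attackers. The defender selects $j$ of these and runs to the present position of one of them, which takes time at most $\rho$. Meanwhile each attacker moves at most $\nu\rho \le \rho/w$. Now $D$ and the selected attackers lie in a cube of side $4\rho/w \le 8\rho j^{-\alpha}$. By Lemma~\ref{lem:sweep}, the whole trip takes at most $2(1+576\sqrt n)\rho \le B\rho$.
\end{proof}

We turn to the attackers. By Lemma~\ref{lem:dash}, a single active attacker at distance $\rho$ confines a winning defender to $\cB(\rho/\nu)$. The next lemma keeps such an attacker in place for a long time, by sending a convoy that repeatedly splits in two.

For each integer $k \ge 1$, fix a set $Z(k) \subset [1,2]^n$ of $k$ points with mutual distances at least $k^{-1/n}$. A subset of the regular grid with $\lceil k^{1/n}\rceil$ points per side will do. Define the integers $L$, $H$, and $W$ by
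\begin{align} \label{eq:LHW}
 L=\big\lceil (200\sqrt n/\nu)^{1/\alpha}\big\rceil, \qquad \frac{6}{\nu} \le 2^H<\frac{12}{\nu}, \qquad W=2^HL .
\end{align}

\begin{lemma} \label{lem:screen}
Let $\nu \in (0,1)$, $I=[a,a+\tau]$, and $\Delta=2^{-H}\tau$. Suppose that, at time $a-\tau$, a group of $W$ active attackers occupies the set $\frac{\nu\tau}{4\sqrt n}Z(W)$. The group can move so that, whatever $D$ does, at every time in $I$ one of its members is active and lies in $\cB(\nu\Delta/2)$. Moreover, no member comes closer to the origin than $\nu\Delta/4$.
\end{lemma}

\begin{proof}
For $0 \le k \le H$, put
\[
 y_k=\frac{\nu 2^k\Delta}{4\sqrt n}, \qquad Z_k=y_kZ(2^kL), \qquad \delta_k=y_k(2^kL)^{-1/n} .
\]
The points of $Z_k$ are at least $\delta_k$ apart, and $\delta_k$ increases with $k$.

\emph{The schedule.} Bisect $I$ repeatedly. To each resulting interval $I'$ of length $2^k\Delta$ we assign a \emph{squad of level $k$}. It has at most $2^kL$ members, and they stand on distinct points of $Z_k$ at time $\min I'-2^k\Delta$. The given group is the squad of $I$.

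If $k \ge 1$, then at that time the active members of the squad are divided into two equal squads, one for each half of $I'$. At most one member is left over. During the next $2^{k-1}\Delta$ units of time, each new squad moves at constant velocities to distinct points of $Z_{k-1}$, and then waits. Both new squads are thus in position on time. Each member travels at most $3\sqrt n\,y_{k-1} \le \nu 2^{k-1}\Delta$, so the speed limit is respected.

A squad of level $0$ remains on $Z_0$, and an attacker that belongs to no squad remains at rest. All coordinates of all members are always at least $y_0$, which proves the last claim of the lemma. Decisions are made only at finitely many fixed times, so the play is well defined against any strategy of $D$.

\emph{Separation.} For each new squad of level $k$, choose the assignment of destinations that minimizes the sum of squared displacements, as in \cite{turpin}. Let two members travel from $p,p'$ to $\tilde p,\tilde p'$. Exchanging their destinations does not lower the sum, so $(p-p')^\top(\tilde p-\tilde p') \ge 0$. Hence, for $s \in [0,1]$,
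\[
 \|(1-s)(p-p')+s(\tilde p-\tilde p')\|^2 \ge \big((1-s)^2+s^2\big)\delta_k^2 \ge \delta_k^2/2 .
\]
The distance from $D$ to an attacker decreases at a rate of at most $2$. Any two captures within this squad are therefore at least $\delta_k/3$ apart in time. No separation between different squads is needed.

\emph{Losses.} Follow a squad of level $k<H$ from its creation until it splits or, if $k=0$, until its interval ends. This period lasts at most $4\cdot 2^k\Delta$. The number of members captured in it is at most
\[
 1+\frac{12\cdot 2^k\Delta}{\delta_k}=1+\frac{48\sqrt n}{\nu}(2^kL)^{1/n} .
\]
Now fix a squad of level $0$ and consider it together with its ancestors. Let $\phi_k2^kL$ be the number of active members of the one of level $k$ at the end of its period. Then $\phi_H=1$. Allowing one further loss for rounding at each split, and using \eqref{eq:LHW}, we get
\[
 \phi_k \ge \phi_{k+1}-\frac{50\sqrt n}{\nu(2^kL)^\alpha} \ge \phi_{k+1}-\frac{2^{-k/2}}{4} .
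\]
Since $\sum_{k \ge 0}2^{-k/2}<4$, we have $\phi_0>0$. Thus every squad of level $0$ has an active member on $Z_0 \subset \cB(\nu\Delta/2)$ throughout its interval. These intervals cover $I$.
\end{proof}

\subsection{Proof of the Standoff Law} \label{sec:standoff}

We can now state our second main result. Define
\begin{align}
 \Lambda(m,\nu)=\nu\,m^{1-1/n}+\nu^{(2n-1)/(n-1)}\,m=\nu m^\alpha+\nu^{1+1/\alpha}m .
\end{align}

\begin{theorem} \label{theo:standoff}
Let $r_0>0$ and $\nu_1 \le \bar\nu<1/3$. There are constants $c>0$, depending only on $n$, and $C$, depending only on $n$ and $\bar\nu$, such that
\begin{align} \label{eq:law}
 \frac{r_0}{4}\exp\Big(c\max_{k \in [m]}\Lambda(k,\nu_k)\Big) \le R^\star \le 16\,r\exp\big(C\Lambda(m,\nu_1)\big) .
\end{align}
In particular, if $\cT=\cB(r)$ and all speed ratios equal $\nu$, then $1+\log(R^\star/r)$ and $1+\Lambda(m,\nu)$ agree up to factors depending only on $n$ and $\bar\nu$.
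\end{theorem}

\begin{proof}
It suffices to prove both bounds for $m \ge 1$ attackers with a common speed ratio $\nu$. Indeed, for the upper bound we may raise all speed ratios to $\nu_1$. For the lower bound, the $k$ fastest attackers can carry out the constructions below with speed $\nu_k$ while the others rest far away.

In Steps 1 and 2, fix any finite $R>R^\star$. We specify an initial state with $x_D=0$ and all attackers at distance at least $R$, and let $D$ use a strategy that wins from it.

\emph{Step 1: a contracting formation.} Let the attackers occupy $y(t)Z(m)$, where
\[
 y(t)=\max\Big\{0,\ \frac{R}{\sqrt n}-\frac{\nu t}{2\sqrt n}\Big\} .
\]
If $t$ is $0$ or a capture time, every active attacker is at distance at least $y(t)m^{-1/n}$ from $D$. The next capture thus occurs at least $y(t)m^{-1/n}/2$ later. By then, $y$ has been multiplied by at most $1-\nu m^{-1/n}/(4\sqrt n)$. At the last capture we must have $2\sqrt n\,y>r_0$. Hence
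\begin{align} \label{eq:low1}
 R \ge \frac{r_0}{2}\exp\Big(\frac{\nu m^\alpha}{4\sqrt n}\Big) .
\end{align}

\emph{Step 2: an advance behind a screen.} We show that
\begin{align} \label{eq:low2}
 R \ge \frac{r_0}{8}\,2^{m/W} .
\end{align}
This is trivial if $m<W$. Otherwise put $J=\lfloor m/W\rfloor-1$, and form groups $0,\dots,J$ of $W$ attackers each. The remaining attackers rest far away. Define
\[
 \tau_j=\frac{2^{H+2-j}R}{\nu}, \qquad I_j=[2\tau_0-2\tau_j,\ 2\tau_0-\tau_j] .
\]
The interval $I_j$ has length $\tau_j$, and $I_0,I_1,\dots$ follow one another from time $0$. Group $j$ performs the maneuver of Lemma~\ref{lem:screen} for $I_j$, beginning at time $2\tau_0-3\tau_j$.

For $j=0$ this time is negative. Group $0$ therefore starts where the maneuver would have brought it by time $0$ without any captures. The conclusion of the lemma is unaffected, since its proof uses only upper bounds on the numbers of captures.

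For $j \ge 1$, the beginning time is the midpoint of $I_{j-1}$. Until then, group $j$ is \emph{in reserve} and occupies
\[
 \frac{\nu(2\tau_0-t)}{12\sqrt n}\,Z(W) .
\]
This motion respects the speed limit and ends at the set required by Lemma~\ref{lem:screen}. All attackers start at distance at least $\nu 2^{-H}\tau_0/4=R$.

Suppose that all members of group $j$ are active when its maneuver begins, as is the case for $j=0$. Throughout $I_j$, some active attacker is then within distance $\nu 2^{-H}\tau_j/2$ of the origin. Since the strategy of $D$ wins, Lemma~\ref{lem:dash} and \eqref{eq:LHW} imply that
\[
 \|x_D\|<2^{-H}\tau_j/2 \le \nu\tau_j/12 \qquad \text{on } I_j .
\]
On $I_j$, every attacker in reserve is at distance at least $\nu\tau_j/12$ from the origin, so none of them is captured. By induction, every group is intact when its maneuver begins.

On $I_J$, some active attacker is therefore within distance $\nu 2^{-H}\tau_J/2=2^{1-J}R$ of the origin. This distance must exceed $r_0$. Since $J \ge m/W-2$, we obtain \eqref{eq:low2}.

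By \eqref{eq:LHW}, $W$ is at most $\nu^{-1-1/\alpha}$ times a constant depending on $n$. The geometric mean of \eqref{eq:low1} and \eqref{eq:low2} thus gives the lower bound in \eqref{eq:law}.

\emph{Step 3: the defender's strategy.} If $\nu>1/(12B)$, then $m \le (12B)^{1+1/\alpha}\Lambda(m,\nu)$, and the upper bound follows from \eqref{eq:informed} with $\chi \le 2\bar\nu/(1-\bar\nu)<1$. Assume from now on that $\nu \le 1/(12B)$. Let $R>0$ be arbitrary, and let all attackers start at distance at least $R$.

The defender plays in \emph{epochs} and maintains a \emph{scale} $\lambda$, initially equal to $R$. An epoch starts with $D$ at the origin and all active attackers at distance at least $\lambda$. It lasts at most $\lambda/(2\nu)$, so each attacker moves at most $\lambda/2$ during it. Let $N(\rho)$ be the number of active attackers in $\cB(\rho)$ at the start of the epoch. There are two kinds of epochs.

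If $N(3\lambda)<K$, the epoch is a \emph{clearing} epoch. The defender captures these $N(3\lambda)$ attackers and returns. By Lemma~\ref{lem:raid} and \eqref{eq:Kbounds}, this takes at most $3B\lambda K^\alpha \le \lambda/(4\nu)$. The remaining attackers are then at distance at least $2\lambda$, and the scale is doubled.

If $N(3\lambda) \ge K$, the epoch is a \emph{raiding} epoch. The defender chooses
\begin{align} \label{eq:best}
 \hat\rho \in \operatorname*{arg\,max}_{\rho \ge 3\lambda}\ \frac{q(N(\rho))}{\rho} .
\end{align}
The maximum is attained at $3\lambda$ or at a jump of $N$. Comparison with $\rho=3\lambda$ gives $K/\hat\rho \ge K^{1/n}/(3\lambda)$, so $\hat\rho \le 3\lambda K^\alpha \le \lambda/(4B\nu)$.

Let $X$ be the set of the $N(\hat\rho)$ attackers in $\cB(\hat\rho)$. They stay in $\cB(2\hat\rho)$ during the epoch. The defender makes $\lfloor\lambda/(4B\nu\hat\rho)\rfloor \ge 1$ raids on the active members of $X$, stopping early once at least half of $X$ has been captured. Each raid lasts at most $2B\hat\rho$, so the time limit is met. The scale is then halved.

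Each of these raids captures at least $q(|X|)/4$ attackers. The number of members of $X$ captured in the epoch is therefore at least
\begin{align} \label{eq:kills}
 \min\Big\{\frac{|X|}{2},\ \frac{\lambda\,q(|X|)}{32B\nu\hat\rho}\Big\}=\frac{\lambda\,q(|X|)}{32B\nu\hat\rho} .
\end{align}
The equality holds because $k/q(k) \ge K^\alpha \ge 1/(24B\nu)$ for $k \ge K$, whence
\begin{align} \label{eq:quarter}
 \frac{\lambda\,q(k)}{32B\nu\rho} \le \frac{k}{4} \qquad \text{for all } k \ge K \text{ and } \rho \ge 3\lambda .
\end{align}

Every raiding epoch contains a capture. An epoch without a capture takes no time and doubles the scale. Hence all attackers are captured after finitely many epochs. It remains to bound the scale from below.

\emph{Step 4: a backward count.} For $k \ge K$, define
\[
 G(k)=\log\frac{k}{K}+1600B\nu\int_K^k\frac{du}{q(u)} .
\]
A \emph{cycle} consists of a raiding epoch and the unbroken run of clearing epochs just before it. If the raiding epoch has scale $\lambda$, these clearing epochs have scales $\lambda/2,\lambda/4,\dots$, and an attacker moves at most $\lambda/2$ in total during them. The cycles follow one another from time $0$.

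Fix a raiding epoch, with scale $\lambda_*$. Call $(k,\rho)$ a \emph{witness} at a given time if at least $k$ active attackers then lie in $\cB(\rho)$, and
\[
 k \ge K, \qquad G(k) \ge \log\frac{\rho}{4\lambda_*} .
\]
The pair $(K,4\lambda_*)$ is a witness at the start of the cycle of the fixed epoch. We claim that a witness at the end of any earlier cycle yields a witness at its start.

Let $(k,\rho)$ be a witness at the end of a cycle, and let $\lambda$, $N$, $\hat\rho$, and $X$ refer to the raiding epoch of that cycle. No active attacker is closer than $\lambda/2$ at the end of the cycle, so $\rho \ge \lambda/2$. Put
\[
 \rho_1=\rho+3\lambda \le 7\rho, \qquad \rho_2=\max\{\rho_1,\hat\rho\}, \qquad k'=N(\rho_2) .
\]
The $k$ attackers of the witness were in $\cB(\rho_1)$ when the raiding epoch began. Thus \eqref{eq:best} gives $q(|X|)/\hat\rho \ge q(k)/\rho_1$. This has two consequences. First, whether or not $\hat\rho>\rho_1$,
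\[
 \frac{\rho_2}{\rho_1} \le \frac{q(k')}{q(k)} \le \frac{k'}{k} .
\]
Second, $k'$ counts both the $k$ survivors and the captured members of $X$. By \eqref{eq:kills},
\[
 k' \ge k+b, \qquad \text{where } b=\frac{\lambda\,q(k)}{32B\nu\rho_1} .
\]
By \eqref{eq:quarter} we have $b \le k$, so $q \le 2q(k)$ on $[k,k+b]$. Therefore
\begin{align*}
 G(k')-G(k) &\ge \log\frac{\rho_2}{\rho_1}+\frac{1600B\nu\,b}{2q(k)}
 =\log\frac{\rho_2}{\rho_1}+\frac{25\lambda}{\rho_1}\\
 &\ge \log\frac{\rho_2}{\rho_1}+\frac{7\lambda}{2\rho}
 \ge \log\frac{\rho_2}{\rho_1}+\log\frac{\rho_1+\lambda/2}{\rho}
 \ge \log\frac{\rho_2+\lambda/2}{\rho} .
\end{align*}
Hence $(k',\rho_2+\lambda/2)$ is a witness at the start of the cycle, as claimed.

By backward induction, there is a witness $(k,\rho)$ at time $0$. Necessarily $k \le m$ and $\rho \ge R$, so $\lambda_* \ge Re^{-G(m)}/4$. We now use $\log u \le 2u^\alpha$ for $u \ge 1$, the bound $1/q(u) \le u^{-1/n}+1/K$, and \eqref{eq:Kbounds}. They give
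\[
 G(m) \le 48B\nu m^\alpha+1600B\nu\big(2m^\alpha+(24B\nu)^{1/\alpha}m\big) \le C\Lambda(m,\nu) .
\]
The scale decreases only after a raiding epoch, and then by a factor of $2$. It therefore never falls below $Re^{-C\Lambda(m,\nu)}/8$; this is also true if no raiding epoch occurs. Up to its capture, no attacker comes closer to the origin than half the current scale. Thus $D$ wins whenever $R>16re^{C\Lambda(m,\nu)}$, which proves the upper bound.
\end{proof}

\begin{remark}
Consider a disk in the plane and a common speed ratio $\nu \le \bar\nu<1/3$. Then $\Lambda=\nu\sqrt m+\nu^3m$. For large $R/r$, the size of the largest team that $D$ can always stop from range $R$ is therefore of order
\[
 \min\Big\{\frac{\log^2(R/r)}{\nu^2},\ \frac{\log(R/r)}{\nu^3}\Big\} .
\]
The two regimes meet at $m$ of order $\nu^{-4}$. For smaller teams, the contracting formation of Step 1 attains the exponent up to a constant factor. For larger teams, the screen of Step 2 attains it. There the attackers spend on the order of $\nu^{-3}$ members each time the others halve their distance to the target.
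\end{remark}

\section{Numerical Example} \label{sec:num}

We evaluate the explicit formulas for the parameters simulated in \cite{lee}: six attackers in the plane, a disk of radius $r=2$, and largest speed ratios $\nu_1=2/11$ and $\nu_2=1/6$. Here $(1+3\nu_1)(1+3\nu_2)=51/22<4$ and $\chi=2\sqrt{2/45}\approx 0.422$. By \eqref{eq:informed}, $R^\star<37$.

By Theorem~\ref{theo:threshold}, the standoff distance remains finite if any number of attackers with speed ratio at most $1/6$ join the team. It also remains finite if $\nu_1$ is raised to any value below $f(1/6)=5/9$, and it is infinite for $\nu_1 \ge 5/9$.

To compare the two rules for the capture order, let all speed ratios equal $1/4$. Since $(7/5)^5>4$, inequality \eqref{eq:fixed} shows that seven attackers defeat every prescribed order from every range. With a free order, $R^\star$ is finite for every $m$.

\section{Conclusion} \label{sec:concl}

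We have shown that, with a free capture order, the two fastest attackers alone decide whether one defender can guard a compact target with nonempty interior against all sufficiently distant teams. The defender need not know the speeds to attain this threshold. For a ball and a common speed ratio at most $\bar\nu<1/3$, we have also determined the logarithm of the required range up to constants. We have not optimized these constants, and we have not determined the exact capturable set of a ball or the Value of the weighted game with a free order. It also remains open to close the gap in \eqref{eq:law} when the speed ratios differ by large factors.

\end{document}
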